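\documentclass[11pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{asp}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sg}{\varsigma}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bf Asymptotic Inference for High-Dimensional Stationary Treatment Policies over Long Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multi-stage stationary treatment policy applies one randomized decision rule at every stage. Gao, Liu and Zeng showed that a coefficient of the optimal sparse policy has a root-$n$ asymptotically normal estimator when the number of stages $T$ is fixed. Their bounds grow exponentially in $T$, which is large in mobile health. We treat every horizon, assuming that the effect of a treatment fades geometrically. The environment need not be Markov, stationary or ergodic. We construct a one-step estimator that uses short windows of importance weights for variable selection and a longer window for the correction. It is root-$n$ asymptotically normal for bounded $T$, under a weaker sparsity condition than before. It is so again, with bounded variance, once $T$ exceeds $n^{\beta}$ by a logarithmic factor, where $\beta$ is explicit. Between these ranges no estimator is uniformly root-$n$ consistent. More precisely, with $d$ features, sparsity $s$ and $T\gg\log n$, the minimax rate is
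\[
\frac1{\sqrt n}+\frac{s\log d}{n}+\Big(\frac1{nT}\Big)^{\alpha}+\Big(\frac{s\log d}{nT}\Big)^{2\alpha},\qquad \alpha=\frac1{2(1+\beta)},
\]
up to powers of $\log n$ in the last two terms. We also obtain the rate for shorter horizons.
\end{abstract}

\section{Introduction}

In a micro-randomized trial each participant is randomized many times, and the number of decision times may exceed the number of participants. A natural object to learn from such a trial is a multi-stage stationary treatment policy (MSTP), which assigns treatment through the same logistic function of the current features at every stage. The coefficients of the best MSTP show which measurements should drive treatment, so one wants confidence intervals for them, even when there are many candidate features.

Most methods for learning a policy over a long horizon assume a Markov decision process \citep{luckett,liao}. Without structure of some kind, the efficiency bound for the policy gradient can be exponential in the horizon \citep{kallus}. \citet{huwager} found an intermediate model. For a partially observed process with mixing time $t_0$ and probability ratios at most $e^{\zeta}$, they weight each reward by the most recent ratios only. This estimates the value of a \emph{given} policy with error $n^{-1/2}+(nT)^{-1/(2+t_0\zeta)}$, and they prove the exponent optimal under their assumptions. They leave policy learning for future work. \citet{johari} use a related truncation for the gradient at the behavior policy.

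Less is known about inference for the optimal coefficients. \citet{liang} treat high-dimensional rules with one stage. \citet{weisenthal} and \citet{wolf} study stochastic multi-stage policies with low-dimensional parameters. The closest work is \citet{gao}. Their main theorem gives a root-$n$ normal limit for one coefficient of the optimal MSTP when $(s_{\xi}+s_{w})\log d=o(\sqrt n)$. Here $s_\xi$ and $s_w$ are the sparsities of the policy and of a column of the inverse Hessian. The horizon is fixed, the constants are exponential in it, and long horizons without the Markov assumption are discussed there as a remaining difficulty.

This paper extends that theorem to arbitrary horizons and finds the limits of any such extension. There are three contributions.
(1) We prove root-$n$ asymptotic normality for all $T\ge n^{\beta}(\log n)^{8/\alpha}$, with a variance that is bounded in $T$ and consistently estimated. Here, and for bounded $T$, the sparsity requirement has the product form $s_\xi(s_\xi+s_w)\log^2(dn)=o(n)$.
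(2) We determine the minimax rate jointly in $n$, $T$, $d$ and the sparsity, up to logarithms. It follows that root-$n$ estimation fails as soon as $T\to\infty$ and returns only near $T=n^\beta$. It also fails at every horizon $T\ge2$ when $s_\xi\log d\gg\sqrt n$. To our knowledge these are the first minimax bounds for the coefficients of an optimal MSTP.
(3) We assume fading only for the effects of treatments on rewards. We show that this forces the gradient, Hessian and third derivative of the value to fade at the same exponential rate. The optimal dependence on dimension then comes from using different window lengths in the two steps of the estimator.

Several tools are borrowed. Windowed weights are due to \citet{huwager}, one-step corrections in high dimensions to \citet{zhang} and \citet{ning}, and we cross-fit as in \citet{dml}. R\'enyi divergences are a familiar measure of the size of importance weights \citep{cortes,metelli}. Medians of means under low moments appear in \citet{bubeck} and \citet{lugosi}. Our lower bound uses a sparse mixture, as in \citet{caiguo}.

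Section~\ref{sec:method} defines the estimator and Section~\ref{sec:theory} states the results. Section~\ref{sec:disc} discusses their limitations. All proofs are in the appendix.

\section{Methodology}\label{sec:method}

We observe $n$ independent copies of a trajectory $(X_t,A_t,R_t)_{t=1}^T$ with law $\PP$. The features are $X_t\in\R^d$, the treatment is $A_t\in\{-1,1\}$ and the reward is $R_t$. The history $H_t$ consists of all earlier stages together with $X_t$. Treatment is drawn with known probability $\mu_t(a\mid H_t)$.

Let $\sg(x)=1/(1+e^{-x})$, fix $\tau>0$, and put $Z_t=(1,X_t^\top)^\top/\tau$. As in the analysis of \citet{gao}, the policies are
\[
\pi^\theta(a\mid X_t)=\sg(a\,\theta^\top Z_t),\qquad \theta=(\theta_0,\xi)\in\Sph,
\]
where $\Sph$ is the unit sphere of $\R^{d+1}$ and $\xi=(\theta_1,\dots,\theta_d)$. Define
\[
\rho^\theta_{u:t}=\prod_{t'=u}^t\frac{\pi^\theta(A_{t'}\mid X_{t'})}{\mu_{t'}(A_{t'}\mid H_{t'})},
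\]
with empty products equal to one. For $1\le u\le T+1$, let $\E^{u,\theta}$ be expectation under the law with density $\rho^\theta_{u:T}$ relative to $\PP$, and let $\E^\theta=\E^{1,\theta}$. Under sequential ignorability and consistency, this is the law of a participant who is switched to $\pi^\theta$ at stage $u$. The average value is $V(\theta)=T^{-1}\sum_t\E^\theta R_t$. Its maximizer on $\Sph$ is $\theta^*$, and the target is $\theta_j^*$ for a given $j\in\{1,\dots,d\}$.

Once the sign of $\theta_0$ is fixed, $\theta$ is a function of $\xi$. Derivatives are taken with respect to $\xi$ unless stated otherwise. Write $\Ib=-\nabla^2V(\xi^*)$ and $v^*=\Ib^{-1}e_j$, where $e_j$ is the $j$th basis vector. The norm $\|\cdot\|$ is Euclidean.

\subsection{Windowed Value Estimators}

For a window length $m\le T$ and working functions $Q=(Q_t)$, put $u(t)=\max(1,t-m+1)$ and
\begin{equation}\label{eq:W}
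W^m(\theta,Q)=\frac1T\sum_{t=1}^T\Big[\rho^\theta_{u(t):t}\{R_t-Q_t(X_t,A_t)\}+\rho^\theta_{u(t):t-1}\sum_a\pi^\theta(a\mid X_t)Q_t(X_t,a)\Big].
\end{equation}
A subscript $i$ refers to the $i$th participant, and $Q$ is omitted when it is zero. For $m=T$ this is, up to the factor $1/T$, the augmented estimator used by \citet{gao}.

The procedure takes four inputs, whose meaning is given by the assumptions in Section~\ref{sec:theory}. They are sparsity bounds $1\le s\le s'$ for $\xi^*$ and $v^*$, a fading rate $\gamma>0$, and a continuous overlap profile $p\mapsto D_p\ge0$ on $[1,2]$. Set
\begin{equation}\label{eq:alpha}
\frac1\alpha=\min_{1<p\le2}\Big\{\frac p{p-1}+\frac{D_p}\gamma\Big\},\qquad \beta=\frac1{2\alpha}-1,\qquad N=n\min(T,n^{1/\alpha}).
\end{equation}
Thus $0<\alpha\le1/2$. The cap in $N$ only serves to keep $\log N$ of order $\log n$. Let $k=\lceil s\log(dn)\rceil$ and $k'=\lceil s'\log(dn)\rceil$. A task of complexity $K\in\{1,k,k'\}$ will use the window
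\[
m(K)=\big\lceil\min\{T,(\alpha/\gamma)\log(N/K)\}\big\rceil .
\]

\subsection{Initial Estimators with Variable Selection}

Split the participants into two halves. Everything in this subsection is computed from one half. For a function $f$ of a trajectory, $\med_K f$ is the median of its averages over $K$ disjoint groups of participants, of equal and maximal size.

Let $\cG_s$ be the set of vectors in $\R^d$ with at most $s$ nonzero entries, all in $n^{-2}\mathbb Z\cap[-n,n]$. Let $\cW_s=\{w\in\cG_s:\|w\|\le1\}$.

First we locate the optimum roughly. With $m_0=\min\{T,\lceil\sqrt{\log n}\,\rceil\}$, let $\check\theta=(\check\theta_0,\check\xi)$ maximize the sample mean of $W^{m_0}(\theta)$ over $\theta\in\Sph$ with $\xi\in\cG_s$ and $\theta_0\neq0$. From now on the intercept is given the sign of $\check\theta_0$. Next we approximately solve the first-order condition and the equation $\Ib v=e_j$:
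\begin{align}
\hat\xi&\in\argmin_{\substack{\xi\in\cG_s,\ \|\xi\|<1\\ \|\xi-\check\xi\|\le(\log n)^{-2}}}\ \max_{w\in\cW_{2s}}\big|\med_k\{w^\top\nabla W^{m(k)}(\xi)\}\big|,\label{eq:xi}\\
\hat v&\in\argmin_{v\in\cG_{s'}}\ \max_{w\in\cW_{2s'}}\big|w_j+\med_{k'}\{w^\top\nabla^2W^{m(k')}(\hat\xi)v\}\big|.\label{eq:v}
\end{align}
Finally we fit bounded working functions $\hat Q$ by any method. The choice $\hat Q=0$ is allowed.

\subsection{Statistical Inference for One Coefficient}

For participant $i$, let $\hat\xi^{(i)},\hat v^{(i)},\hat Q^{(i)}$ be the estimates from the half that does not contain $i$. Using the longest window $m(1)$, define
\begin{equation}\label{eq:onestep}
\hat\psi_i=\hat v^{(i)\top}\nabla W_i^{m(1)}(\hat\xi^{(i)},\hat Q^{(i)}),\qquad
\tilde\theta_j=\frac1n\sum_{i=1}^n(\hat\xi_j^{(i)}+\hat\psi_i),\qquad
\hat\sigma^2=\frac1n\sum_{i=1}^n\hat\psi_i^2 .
\end{equation}
The Wald interval is $\tilde\theta_j\pm z_*\hat\sigma/\sqrt n$, where $z_*$ is the two-sided normal critical value.

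The windows differ for the following reason. The bias of the last step enters $\tilde\theta_j$ linearly, so that step needs a long window. The errors of the initial estimators enter only through products, so they can accept more bias in exchange for smaller weights.

\section{Theoretical Results}\label{sec:theory}

The quantities $T,d,s,s'$ and the law $\PP$ may depend on $n$. The constants $\tau,p_0,B,\kappa,\gamma>0$, the constant $c_0\in(0,1)$ and the profile $D$ do not. Stochastic orders hold along every sequence of laws that satisfies the assumptions, and so they are uniform.

\begin{asp}[Positivity and tails]\label{a:tail}
We have $\mu_t\ge p_0$, $|R_t|\le B$ and $|\hat Q_t|\le B$. For all $u,t$, all $\theta\in\Sph$ and all unit vectors $w$, $\E^{u,\theta}\exp\{(w^\top Z_t)^2/B^2\}\le2$.
\end{asp}

\begin{asp}[Identification and sparsity]\label{a:id}
We have $|\theta_0^*|\ge\kappa$ and $V(\theta^*)-V(\theta)\ge\frac\kappa2\|\theta-\theta^*\|^2$ on $\Sph$. Moreover $\|\xi^*\|_0\le s$, $\|v^*\|_0\le s'$ and $k'\le n^{1-c_0}$.
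\end{asp}

\begin{asp}[Fading treatment effects]\label{a:fade}
For all $u\le t$ and $\theta\in\Sph$, almost surely,
\[
\big|\E^\theta(R_t\mid H_u,A_u=1)-\E^\theta(R_t\mid H_u,A_u=-1)\big|\le Be^{-\gamma(t-u)} .
\]
\end{asp}

\begin{asp}[Overlap at the optimum]\label{a:ov}
For $p\in[1,2]$ and $1\le t-u+1\le(\log n)^2$,
\[
\E(\rho^{\theta^*}_{u:t})^p\le B\exp\{(t-u+1)(p-1)D_p\}.
\]
\end{asp}

Assumptions~\ref{a:tail} and~\ref{a:id} play the role of the regularity conditions of \citet{gao}, with two differences. We ask for sub-Gaussian feature vectors where they ask for bounded coordinates, and neither condition implies the other. We also add to their local concavity the requirement that the maximum be well separated, which excludes a distant policy of almost the same value.

Assumptions~\ref{a:fade} and~\ref{a:ov} hold automatically when $T$ is bounded. Assumption~\ref{a:fade} holds with $\gamma=1/t_0$ if the policies in the class satisfy the mixing condition of \citet{huwager}. It restricts treatment effects only, so trends and permanent traits of participants are allowed. Assumption~\ref{a:ov} always holds with $D_p\equiv\log(1/p_0)$. If the optimal policy never uses a probability above $\bar\pi\in(1/2,1)$, then convexity and successive conditioning show that it holds with the R\'enyi divergence
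\begin{equation}\label{eq:renyi}
D_p=\frac1{p-1}\log\big\{\bar\pi^pp_0^{1-p}+(1-\bar\pi)^p(1-p_0)^{1-p}\big\},
\end{equation}
extended continuously to $p=1$.

The rates are expressed through
\begin{equation}\label{eq:rate}
\eta_m(x)=\min_{1\le p\le2}(xe^{mD_p})^{1-1/p},\quad
r(K)=\min\Big\{\Big(\frac KN\Big)^\alpha,\eta_T\Big(\frac KN\Big)\Big\},\quad
\delta(K)=\sqrt{\frac Kn}+(\log n)^7r(K).
\end{equation}
When $T\ge(\alpha/\gamma)\log N$ we simply have $r(K)=(K/N)^\alpha$; see Lemma~\ref{l:window}.

\begin{lem}\label{l:pilot}
Under Assumptions~\ref{a:tail}--\ref{a:ov} there is a constant $C$ such that, with probability tending to one, $\check\theta_0$ has the sign of $\theta_0^*$ and
\[
\|\hat\xi-\xi^*\|\le C\delta(k),\qquad \|\hat v-v^*\|\le C\delta(k').
\]
For bounded $T$ the same holds with $\sqrt{K/n}$ in place of $\delta(K)$.
\end{lem}

To describe the limit of the one-step estimator, define the participant-level value
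\[
G^m(\theta)=\frac1T\sum_{t=1}^T\E^\theta(R_t\mid H_{u(t)}).
\]
It involves neither importance weights nor working functions.

\begin{thm}\label{t:main}
Suppose that Assumptions~\ref{a:tail}--\ref{a:ov} hold.
\begin{enumerate}
\item[(a)] \emph{Every horizon.} Let $\psi_i$ be $v^{*\top}\nabla G_i^{m(1)}(\xi^*)$ minus its mean, and let $\sigma^2=\E\psi_i^2$. Then $\E\psi_i^4$ is bounded uniformly in $n,T,d$. With $\epsilon_n=(\log n)^7r(1)+\delta(k)\delta(k')$,
\[
\tilde\theta_j-\theta_j^*=\frac1n\sum_{i=1}^n\psi_i+O_{\PP}(\epsilon_n),\qquad
\hat\sigma=\sigma+o_{\PP}(1)+O_{\PP}(\sqrt n\,\epsilon_n).
\]
\item[(b)] \emph{Long horizons.} If $T\ge n^\beta(\log n)^{8/\alpha}$ and $kk'=o(n)$, then $\epsilon_n=o(n^{-1/2})$. If also $\liminf\sigma>0$, then
\begin{equation}\label{eq:clt}
\sqrt n\,(\tilde\theta_j-\theta_j^*)/\hat\sigma\Rightarrow N(0,1).
\end{equation}
\item[(c)] \emph{Bounded horizons.} Let $T$ be bounded. Suppose that, for some nonrandom $\bar Q$ bounded by $B$, the $L^2$ distance between $\hat Q_t(X_t,a)$ and $\bar Q_t(X_t,a)$ on a new trajectory is $o_{\PP}(1)$ for all $t,a$. Take instead $\psi_i=v^{*\top}\nabla W_i^T(\xi^*,\bar Q)$ and $\sigma^2=\E\psi_i^2$. Then
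\[
\tilde\theta_j-\theta_j^*=\frac1n\sum_{i=1}^n\psi_i+o_{\PP}(n^{-1/2})+O_{\PP}(\sqrt{kk'}/n),\qquad\hat\sigma=\sigma+o_{\PP}(1).
\]
In particular \eqref{eq:clt} holds if $kk'=o(n)$ and $\liminf\sigma>0$.
\end{enumerate}
\end{thm}

Part (c) gives the limit of \citet{gao} with the same variance, since $v^*$ is their decorrelation vector divided by the partial information. Their sparsity condition amounts to $s'\log d=o(\sqrt n)$. This implies $k'=o(\sqrt n)$, as one sees by treating $d\le n^{1/4}$ and $d>n^{1/4}$ separately, and hence $kk'=o(n)$. Our condition also permits, for instance, bounded $s$ and $s'=n^{0.99}$ when $d$ is polynomial in $n$.

Part (b) has no upper limit on $T$, and $\hat Q$ need not converge. The variance $\sigma^2$ measures persistent differences between participants. If it tends to zero, the error is $o_{\PP}(n^{-1/2})$. For an example, take fair-coin randomization, $\tau=1$, $\bar\pi=0.8$ and $\gamma=1/2$. The minimum in \eqref{eq:alpha} is then at $p=2$, and $\beta=\log1.36\approx0.31$.

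Part (a) gives intervals at all other horizons. If $\liminf\sigma>0$ and $b_n/\epsilon_n\to\infty$, then $\tilde\theta_j\pm(z_*\hat\sigma/\sqrt n+b_n)$ has at least nominal asymptotic coverage. For $s'=s$, part (a) also gives
\begin{equation}\label{eq:upper}
\tilde\theta_j-\theta_j^*=O_{\PP}\Big\{\frac1{\sqrt n}+\frac kn+(\log n)^7r(1)+(\log n)^{14}r(k)^2\Big\}.
\end{equation}
The short initial windows matter here. For a constant profile $D$, using $m(1)$ throughout would replace the term $k^{2\alpha}N^{-2\alpha}$ in our bound by $kN^{-2\alpha}$. The next theorem shows that all four terms of \eqref{eq:upper} are needed.

\begin{thm}\label{t:lower}
Fix $\tau,\gamma>0$, $p_0\in(0,1/2]$, $\bar\pi\in(\sg(1/\tau),1)$ and $c_0\in(0,1)$, and let $D$ be given by \eqref{eq:renyi}. There are constants $B,\kappa,c>0$ with the following property. Suppose that $T\ge2$, $s'=s\ge2$, $d\ge s^2n^{c_0}$ and $k\le n^{1-c_0}$. Let $\mathcal P$ be the class of laws satisfying Assumptions~\ref{a:tail}--\ref{a:ov}, and let $\ell=\min(T,\log n)$. For all large $n$,
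\[
\inf_{\bar\theta}\sup_{\PP\in\mathcal P}\PP\Big[|\bar\theta-\theta_j^*|\ge c\Big\{\frac1{\sqrt n}+\frac kn+\frac{r(1)}{\ell^3}+\frac{r(k)^2}{\ell^6}\Big\}\Big]\ge\frac14 .
\]
The infimum is over all estimators, which may use the behavior policy.
\end{thm}

\begin{cor}\label{c:threshold}
In the setting of Theorem~\ref{t:lower}, no estimator is root-$n$ consistent uniformly over $\mathcal P$ if either (i) $T\to\infty$ and $T\le n^\beta(\log n)^{-4/\alpha}$, or (ii) $s\log d/\sqrt n\to\infty$.
\end{cor}

The horizon conditions in Theorem~\ref{t:main}(b,c) are therefore sharp, apart from a logarithmic band around $n^\beta$. For bounded $T\ge2$ the minimax rate is $n^{-1/2}+s\log d/n$, with no logarithmic gap. For $T=n^b$ with $0<b<\beta$, the rate is $N^{-\alpha}$ up to logarithms as long as $k\le\min(\sqrt N,nN^{-\alpha})$, a range that extends polynomially beyond $\sqrt n$. Finally, $\alpha\to0$ as $\gamma\to0$. So if Assumption~\ref{a:fade} is dropped, no polynomial rate is possible at polynomial horizons.

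\section{Discussion}\label{sec:disc}

Added stages have two effects on inference for an MSTP. They create longer treatment sequences, which the trial rarely visits, and they supply more windows per participant. Once $T$ exceeds a multiple of $\log n$, fading stops the first effect and the second continues. This is why root-$n$ inference is lost and then regained.

Our results are theoretical, and they have limitations. The initial estimators are defined by exhaustive search, and we do not claim a polynomial-time algorithm. The proof of Theorem~\ref{t:main} uses them only through Lemma~\ref{l:pilot}, so any estimators with those guarantees can be substituted. The inputs $s,s',\gamma,D$ must be supplied, although conservative values suffice at the price of the corresponding rates. We do not claim a normal limit at intermediate horizons, and the logarithmic factors have not been optimized. Unknown behavior policies are not covered.

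\appendix
\section{Theoretical Proofs}

Constants $c,C$ may change from line to line and depend only on the fixed quantities of Section~\ref{sec:theory}. We take $n$ large and, without loss of generality, $\theta_0^*>0$. Define the nested sets
\[
\Xi_0=\{\|\xi-\xi^*\|\le2(\log n)^{-2}\},\quad \Xi_1=\{\|\xi\|^2\le1-\kappa^2/2\},\quad \Xi_2=\{\|\xi\|^2\le1-\kappa^2/4\}.
\]
We write $\partial_w^l$ for the $l$th derivative along a unit vector $w\in\R^d$. By polarization, bounds on $\partial_w^l$ for all $w$ give bounds of the same order on mixed derivatives when $l\le3$.

\subsection{Derivatives of the Value Function}

For $u\le t$ put $L=t-u+1$ and $Y=\sum_{t'=u}^t(1+|w^\top X_{t'}|)$. Under each law in Assumption~\ref{a:tail}, including $\PP$ itself,
\begin{equation}\label{eq:Y}
\|Y\|_{L^q}\le CL\sqrt q\qquad(q\ge1).
\end{equation}

\begin{lem}\label{l:cauchy}
For $\xi\in\Xi_2$, every action sequence and every $l\ge0$, we have $|\partial_w^l\rho^\theta_{u:t}|\le2\,l!\,(CY)^l\rho^\theta_{u:t}$.
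\end{lem}

\begin{proof}
For real $x$ and complex $|z|\le1/4$,
\[
|\sg(x+z)/\sg(x)|=|1+\sg(-x)(e^{-z}-1)|^{-1}\le e^{2|z|}.
\]
The intercept $(1-\|\xi\|^2-2h\,\xi^\top w-h^2)^{1/2}$ at $\xi+hw$ is analytic and Lipschitz for complex $|h|\le c$. For $|h|\le c/Y$ with $c$ small, the changes in the indices $\theta^\top Z_{t'}$ therefore have moduli summing to at most $C|h|Y\le1/4$. On this disc the weight is analytic in $h$ and bounded by $e^{1/2}$ times its value at $h=0$. Cauchy's estimate gives the claim.
\end{proof}

Since $\rho^\theta_{u:t}\le p_0^{-T}$, this lemma and \eqref{eq:Y} justify all differentiations under expectations below.

\begin{lem}\label{l:fade}
Under Assumptions~\ref{a:tail} and~\ref{a:fade}, for $\xi\in\Xi_1$ and $1\le m\le T$,
\begin{align}
\|\partial_w^lG^m\|_{L^4}+|\partial_w^lV|&\le C&&(l\le3),\label{eq:smooth}\\
|\partial_w^l(\E G^m-V)|&\le Cm^{7l/2}e^{-\gamma m}1(m<T)&&(l\le2).\label{eq:bias}
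\end{align}
For $l=0$, \eqref{eq:bias} holds on all of $\Sph$.
\end{lem}

\begin{proof}
Let $F_{u,t}=\E\{(\rho^\theta_{u:t}-\rho^\theta_{u+1:t})R_t\mid H_u\}$. Conditioning on $A_u$ shows that $F_{u,t}$ is $\pi^\theta(1\mid X_u)-\mu_u(1\mid H_u)$ times the contrast in Assumption~\ref{a:fade}. Hence $|F_{u,t}|\le Ce^{-\gamma L}$ for every $\theta\in\Sph$. We claim that on $\Xi_1$,
\begin{equation}\label{eq:F}
\|\partial_w^lF_{u,t}\|_{L^4}\le CL^{7l/2}e^{-\gamma L}\qquad(l\le3).
\end{equation}

Fix a random variable $\Upsilon$ with $\|\Upsilon\|_{L^{4/3}}\le1$. Put $f(h)=\E\{\Upsilon F_{u,t}(\xi+hw)\}$ for real $|h|\le c$, where $c$ is small enough that $\xi+hw\in\Xi_2$. Then $|f|\le Ce^{-\gamma L}$. By Lemma~\ref{l:cauchy}, for every $J\ge1$,
\[
|\partial_w^JF_{u,t}|\le2B\,J!\,C^J\big\{\E^{u,\theta}(Y^J\mid H_u)+\E^{u+1,\theta}(Y^J\mid H_u)\big\}.
\]
The law of $H_u$ is the same under these two laws and under $\PP$. Conditional Jensen and \eqref{eq:Y} thus give $|f^{(J)}|\le J!\,(C_1L\sqrt J)^J$, with $C_1$ free of $J$.

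Take $J=L+3$ and $h_0=c/(L\sqrt J)$, decreasing $c$ so that $C_1c\le e^{-\gamma}$. On $[-h_0,h_0]$ the Taylor polynomial of $f$ at zero of degree $J-1$ differs from $f$ by at most $e^{-\gamma J}$. It is therefore bounded by $Ce^{-\gamma L}$. Markov's polynomial inequality states that differentiating a polynomial of degree at most $J$ multiplies its supremum on $[-h_0,h_0]$ by at most $J^2/h_0$. So $|f^{(l)}(0)|\le C(J^2/h_0)^le^{-\gamma L}$ for $l\le3$. Taking the supremum over $\Upsilon$ proves \eqref{eq:F}.

Telescoping the weights gives
\[
\E^\theta(R_t\mid H_u)=\E(R_t\mid H_u)+\sum_{t'=u}^t\E(F_{t',t}\mid H_u),\qquad
\E^\theta R_t-\E\{\E^\theta(R_t\mid H_u)\}=\sum_{t'<u}\E F_{t',t}.
\]
The first identity and \eqref{eq:F} give \eqref{eq:smooth}, because $V=\E G^T$. In the second identity with $u=u(t)$, every term has $t-t'\ge m$, and there are no terms if $m=T$. This gives \eqref{eq:bias}.
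\end{proof}

Assumption~\ref{a:id} gives $\nabla V(\xi^*)=0$, and shows that the eigenvalues of $\Ib$ are at least $\kappa$. By \eqref{eq:smooth} they are at most $C$. Hence $\|v^*\|\le1/\kappa$ and, for $\xi\in\Xi_1$,
\begin{equation}\label{eq:taylor}
\|\nabla V(\xi)+\Ib(\xi-\xi^*)\|\le C\|\xi-\xi^*\|^2,\qquad \|\nabla^2V(\xi)+\Ib\|_{\rm op}\le C\|\xi-\xi^*\|.
\end{equation}

\subsection{Errors of the Windowed Gradient and Hessian}

\begin{lem}\label{l:window}
Let $1\le K\le n^{1-c_0}$, $x=K/N$, $m^*=(\alpha/\gamma)\log(1/x)$ and $\bar m=\min(T,m^*)$. Then $\eta_{m^*}(x)=x^\alpha$ and $r(K)=\eta_{\bar m}(x)$. The window $m=m(K)$ satisfies $m\le C\log n$ and $e^{-\gamma m}1(m<T)\le r(K)$. There is $p\le2$ with $1-1/p\ge\alpha$ and $(xe^{mD_p})^{1-1/p}\le Cr(K)$.
\end{lem}

\begin{proof}
We have $(xe^{m^*D_p})^{1-1/p}=x^{(1-1/p)(1-\alpha D_p/\gamma)}$. By \eqref{eq:alpha}, the largest value of this exponent is $\alpha$. So $\eta_{m^*}(x)=x^\alpha=e^{-\gamma m^*}$. Since $\eta_m$ is nondecreasing in $m$, we get $r(K)=\eta_{\bar m}(x)$, and the two claims about $m=\lceil\bar m\rceil$ follow. Let $p$ attain $\eta_{\bar m}(x)$. Then $x^{1-1/p}\le r(K)\le x^\alpha$, so $1-1/p\ge\alpha$. Replacing $\bar m$ by $m$ costs a bounded factor.
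\end{proof}

\begin{lem}\label{l:moment}
Suppose that Assumptions~\ref{a:tail}--\ref{a:ov} hold. Let $1\le K\le n^{1-c_0}$ and $m=m(K)$, and let $\cJ$ be a set of at least $n/(4K)$ participants. Fix $\xi\in\Xi_0$, $l\in\{1,2\}$ and $Q$ bounded by $B$, and put $M_i=W_i^m(\cdot,Q)-G_i^m$. Then, at $\xi$,
\begin{gather}
\E\Big|\sum_{i\in\cJ}\partial_w^lM_i\Big|+\E\Big\{\sum_{i\in\cJ}(\partial_w^lM_i)^2\Big\}^{1/2}\le C|\cJ|(\log n)^4r(K),\label{eq:M}\\
\E\Big|\frac1{|\cJ|}\sum_{i\in\cJ}\partial_w^lW_i^m-\partial_w^lV\Big|\le C\delta(K).\label{eq:group}
\end{gather}
For bounded $T$, \eqref{eq:group} holds with $\sqrt{K/n}$ in place of $\delta(K)$.
\end{lem}

\begin{proof}
Take $p$ from Lemma~\ref{l:window} and define $p'$ by $1/p'=1/p+1/\log n$. Then $1<p'<2$ for large $n$. Let $W_{(t)}$ be the $t$th bracket in \eqref{eq:W}, and write $u=u(t)$. The terms containing $Q$ have total mean zero given $H_t$. Hence $\E(W_{(t)}\mid H_u)=\E^\theta(R_t\mid H_u)$.

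By Lemma~\ref{l:cauchy}, positivity, and the fact that $\log\sg$ is $1$-Lipschitz,
\[
|\partial_w^lW_{(t)}|\le CY^l\rho^\theta_{u:t-1}\le CY^le^{\Gamma}\rho^{\theta^*}_{u:t-1},\qquad \Gamma=\sum_{t'=u}^{t}|(\theta-\theta^*)^\top Z_{t'}|.
\]
The sub-Gaussian norm of $\Gamma$ is at most $Cm(\log n)^{-2}\le C/\log n$, so $\|e^\Gamma\|_{L^{2\log n}}\le C$. By \eqref{eq:Y}, $\|Y^l\|_{L^{2\log n}}\le C(\log n)^3$. Let $\Delta_t=\partial_w^lW_{(t)}-\E(\partial_w^lW_{(t)}\mid H_u)$. H\"older's inequality and Assumption~\ref{a:ov} give
\[
\|\Delta_t\|_{L^{p'}}\le\Lambda:=C(\log n)^3e^{m(1-1/p)D_p}.
\]

We have $T\partial_w^lM_i=\sum_t\Delta_{i,t}$. Split the stages into their $m$ residue classes modulo $m$. The variable $\Delta_{i,t}$ is determined by $H_{i,t+1}$, and $\Delta_{i,t+m}$ has mean zero given $H_{i,t+1}$. Within a class, ordered by participant and then by stage, the terms are therefore martingale differences. There are at most $2|\cJ|T/m$ of them. For martingale differences and $1\le p'\le2$, the inequality of \citet{vonbahr} states that $\E|\sum\Delta|^{p'}\le2\sum\E|\Delta|^{p'}$. Summing over the classes,
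\[
\Big\|\frac1{|\cJ|}\sum_{i\in\cJ}\partial_w^lM_i\Big\|_{L^{p'}}\le4\Lambda\Big(\frac m{|\cJ|T}\Big)^{1-1/p'}
\le C(\log n)^4N^{1/\log n}\Big(\frac{Ke^{mD_p}}N\Big)^{1-1/p}.
\]
Here we used $|\cJ|T\ge N/(4K)$. Since $N^{1/\log n}\le C$, this bounds the first term of \eqref{eq:M}.

For the second term, use $(\sum a_i^2)^{1/2}\le(\sum|a_i|^{p'})^{1/p'}$ and the bound $\|\partial_w^lM_i\|_{L^{p'}}\le4\Lambda(m/T)^{1-1/p'}$ for one participant. The resulting bound is the same.

By \eqref{eq:smooth}, the average of $\partial_w^lG_i^m$ over $\cJ$ has standard deviation at most $C\sqrt{K/n}$. By \eqref{eq:bias} and Lemma~\ref{l:window}, its bias is at most $C(\log n)^7r(K)$. This proves \eqref{eq:group}.

If $T$ is bounded, then $m=T$ for large $n$. In that case $\partial_w^lW^T$ is unbiased, and its variance is bounded by Lemma~\ref{l:cauchy}, \eqref{eq:Y} and $\rho^\theta_{1:t}\le p_0^{-T}$.
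\end{proof}

\subsection{Proofs of Lemma~\ref{l:pilot} and Theorem~\ref{t:main}}

\begin{proof}[Proof of Lemma~\ref{l:pilot}]
We have $|\cG_s|\le\{d(2n^3+1)\}^s\le(dn)^{4s}$. Rounding a $2s'$-sparse vector of norm at most $n$ toward zero onto the grid moves it by at most $1/n$, and enlarges neither its norm nor its support. Let $\xi^\circ$ and $v^\circ$ be the roundings of $\xi^*$ and $v^*$. Also $\delta(k)\le\delta(k')\le n^{-c}$, since $r(k')\le n^{-c_0\alpha}$.

\emph{Localization.} We have $|W^{m_0}|\le Bp_0^{-m_0}=n^{o(1)}$. By Hoeffding's inequality, a union bound and \eqref{eq:bias} with $l=0$, with probability tending to one the sample mean of $W^{m_0}$ is within
\[
Cp_0^{-m_0}\sqrt{k/n}+Ce^{-\gamma\sqrt{\log n}}=o\{(\log n)^{-4}\}
\]
of $V$ at every candidate. The candidate given by $\xi^\circ$ has value at least $V(\theta^*)-C/n$. Assumption~\ref{a:id} now gives $\|\check\theta-\theta^*\|=o\{(\log n)^{-2}\}$. So the sign is correct, and the candidates in \eqref{eq:xi} lie in $\Xi_0$ and include $\xi^\circ$.

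\emph{Uniform bounds for the medians.} By \eqref{eq:group} and Markov's inequality, a group average misses its target by more than $C\delta(K)$ with probability at most $e^{-36}/4$, if $C$ is large. At least half of the $K$ independent groups do so with probability at most $2^K(e^{-36}/4)^{K/2}=e^{-18K}$. With $\xi\in\cG_s\cap\Xi_0$, there are at most $e^{12k}$ pairs $(\xi,w)$ relevant to \eqref{eq:xi}, and at most $e^{16k'}$ triples $(\xi,w,v)$ relevant to \eqref{eq:v}. With probability tending to one, we thus have for all of them
\begin{align*}
|\med_k\{w^\top\nabla W^{m(k)}(\xi)\}-w^\top\nabla V(\xi)|&\le C\delta(k),\\
|\med_{k'}\{w^\top\nabla^2W^{m(k')}(\xi)v\}-w^\top\nabla^2V(\xi)v|&\le C\delta(k')\|v\|.
\end{align*}

\emph{The policy.} The criterion in \eqref{eq:xi} is at most $C\delta(k)$ at $\xi^\circ$, and hence at $\hat\xi$. So $|w^\top\nabla V(\hat\xi)|\le C\delta(k)$ on $\cW_{2s}$. The vector $\Delta=\hat\xi-\xi^*$ is $2s$-sparse. If it is nonzero, let $w$ be the rounding of $\Delta/\|\Delta\|$. By \eqref{eq:taylor},
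\[
(\kappa-C/n-C\|\Delta\|)\|\Delta\|\le C\delta(k).
\]
Since $\|\Delta\|\le2(\log n)^{-2}$, the first bound follows.

\emph{The direction.} By the bound just proved and \eqref{eq:taylor}, the expression inside the absolute value in \eqref{eq:v} equals $w^\top\Ib(v^*-v)+O\{\delta(k')\|v\|\}$. Comparing $\hat v$ with $v^\circ$ gives $|w^\top\Ib(\hat v-v^*)|\le C\delta(k')(1+\|\hat v\|)$ on $\cW_{2s'}$. Choosing $w$ as before,
\[
(\kappa-C/n)\|\hat v-v^*\|\le C\delta(k')(1+\|\hat v-v^*\|).
\]
Since $\delta(k')\to0$, the second bound follows. For bounded $T$, repeat the argument with the last statement of Lemma~\ref{l:moment}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Condition on one half of the sample, on the event of Lemma~\ref{l:pilot}, and let $\cJ$ be the other half. Then $\hat\xi\in\Xi_0$ and $\|\hat v\|\le C$. It suffices to prove the expansions for averages over $\cJ$ and then combine the two halves. Write $G=G^{m(1)}$.

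(a) The fourth-moment bound follows from \eqref{eq:smooth}. Decompose
\begin{equation}\label{eq:decomp}
\hat\psi_i=\psi_i+b+\chi_i+\hat v^\top\nabla M_i(\hat\xi).
\end{equation}
Here $b=\hat v^\top\nabla(\E G)(\hat\xi)$, and $\chi_i$ is $\hat v^\top\nabla G_i(\hat\xi)-v^{*\top}\nabla G_i(\xi^*)$ minus its conditional mean.

By \eqref{eq:smooth}, $\|\chi_i\|_{L^2}\le C\delta(k')$. The average of the $\chi_i$ is therefore $O_{\PP}\{\delta(k')/\sqrt n\}$, which is $O_{\PP}(\epsilon_n)$. Their root mean square is $o_{\PP}(1)$. By \eqref{eq:M} with $K=1$, the last term of \eqref{eq:decomp} has average $O_{\PP}(\epsilon_n)$ and root mean square $O_{\PP}(\sqrt n\,\epsilon_n)$.

Finally, \eqref{eq:bias}, Lemma~\ref{l:window}, \eqref{eq:taylor} and $\Ib v^*=e_j$ give
\[
\hat\xi_j-\xi_j^*+b=(v^*-\hat v)^\top\Ib(\hat\xi-\xi^*)+O\{\|\hat\xi-\xi^*\|^2+(\log n)^7r(1)\}=O(\epsilon_n).
\]
This proves the expansion of $\tilde\theta_j$, and it shows that $b=o(1)$. The root mean square of the $\psi_i$ is $\sigma+o_{\PP}(1)$, because their fourth moments are bounded. The triangle inequality in \eqref{eq:decomp} gives the claim about $\hat\sigma$.

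(b) The condition on $T$ gives $N^\alpha\ge\sqrt n(\log n)^8$ for large $n$. Since $\alpha\le1/2$, we get $r(K)\le\sqrt{K/n}\,(\log n)^{-8}$. Hence
\[
\epsilon_n\le\frac1{\sqrt n\log n}+\frac{4\sqrt{kk'}}n=o(n^{-1/2}).
\]
Lyapunov's central limit theorem and part (a) give \eqref{eq:clt}.

(c) For large $n$ all windows equal $T$. Repeat the proof of (a) with $G=W^T(\cdot,\bar Q)$, with $M=W^T(\cdot,\hat Q)-W^T(\cdot,\bar Q)$, and with $\sqrt{K/n}$ in place of $\delta(K)$. Now $\E G=V$ exactly, so there is no truncation bias and $\E\psi_i=0$. The bound \eqref{eq:smooth} holds for this $G$ by Lemma~\ref{l:cauchy} and \eqref{eq:Y}.

The variables $\hat v^\top\nabla M_i(\hat\xi)$ are conditionally independent and centered. By Lemma~\ref{l:cauchy} and Cauchy--Schwarz, their $L^2$ norm is at most $C\sum_{t,a}\|(\hat Q_t-\bar Q_t)(X_t,a)\|_{L^4}$. This is $o_{\PP}(1)$, because the working functions are bounded. Their average is thus $o_{\PP}(n^{-1/2})$ and their root mean square is $o_{\PP}(1)$. The rest of the argument is unchanged.
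\end{proof}

\subsection{Proofs of Theorem~\ref{t:lower} and Corollary~\ref{c:threshold}}

The construction hides a sparse treatment interaction in a reward that responds only after a rare sequence of treatments. An interaction of size $\varepsilon$ moves the coefficients involved by order $\varepsilon$. Through the norm constraint, it moves another coefficient by order $\varepsilon^2$. Below, $\KL(q,q')$ is the Kullback--Leibler divergence between Bernoulli laws.

\begin{proof}[Proof of Theorem~\ref{t:lower}]
We make the construction for $K=1$ and for $K=k$. If $K=1$, let $s_0=1$ and $S=\{2\}$. If $K=k$, let $s_0=s-1$ and let $S$ be a subset of $\{2,\dots,d\}$ of size $s_0$. For a vector $\zeta=(\zeta_2,\dots,\zeta_d)$ of independent uniform signs, put
\[
h_S(\zeta)=\sin\Big(s_0^{-1/2}\sum_{i\in S}\zeta_i\Big).
\]
A small constant $c_1\in(0,1)$ will be chosen in Step 5.

\emph{Step 1: two experiments.} Choose $x_0>0$ so that $z=(1+x_0^2)^{1/2}/\tau$ satisfies $\sg(z)=\bar\pi$. Divide the stages into $\lfloor T/(m+1)\rfloor$ blocks of length $m+1$. The first stage of a block is called \emph{opening}. All other stages, including those left over, are \emph{ordinary}.
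\begin{itemize}
\item At an opening stage, $X_t=(-1/x_0,\zeta)$, $\mu_t(1\mid H_t)=1/2$ and $R_t=0$.
\item At an ordinary stage, $X_t=(x_0,0)$, $\mu_t(1\mid H_t)=p_0$ and $R_t=1(A_t=1)$. A bonus $U\in\{-1,1\}$ is added to the last reward of each block.
\end{itemize}
Let $A^{\rm o}$ denote the opening treatment of a block.

In \emph{Experiment I} the blocks are independent, each with a fresh $\zeta$. Given the past, the bonus has mean $\lambda A^{\rm o}h_S(\zeta)1_E$. Here $E$ is the event that, for every $l\le m$, at least $ql$ of the last $l$ treatments of the block equal $1$. The parameters $m,q,\lambda$ are chosen in Step 2. We use this experiment only when $T\le n^{1/\alpha}$, so that $N=nT$. For larger $T$ we have $r(k)\le1/n$, and the last two terms of the lower bound are dominated by the first two.

In \emph{Experiment II}, $m=1$, $E$ is the sure event and $\lambda=c_1\sqrt{K/n}$. Each participant draws a single $\zeta$ and a single sign $U_0$ with $\E(U_0\mid\zeta)=\lambda h_S(\zeta)$. All blocks use this $\zeta$, and each bonus equals $U_0A^{\rm o}$.

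In both experiments the null law is obtained by setting $\lambda=0$.

Write $\theta=yb+y'b'+(0,0,\nu)$, where $b=(1,x_0,0)/(1+x_0^2)^{1/2}$ and $b'=(x_0,-1,0)/(1+x_0^2)^{1/2}$. Let $P_\pi(E)$ be the probability of $E$ when the treatments independently equal $1$ with probability $\pi$. In both experiments,
\begin{equation}\label{eq:Vlow}
V(\theta)=\omega\,\sg(zy)+\varepsilon\,g(y)f_S(\theta),\qquad
f_S(\theta)=\E\Big[h_S(\zeta)\tanh\Big(\frac{zy'}{2x_0}+\frac{\nu^\top\zeta}{2\tau}\Big)\Big].
\end{equation}
Here $\omega\in[1/2,1]$ is the fraction of ordinary stages, $g(y)=P_{\sg(zy)}(E)/P_{\bar\pi}(E)$, and $\varepsilon=T^{-1}\lfloor T/(m+1)\rfloor\lambda P_{\bar\pi}(E)$. In Experiment II, $\varepsilon\asymp\sqrt{K/n}$.

\emph{Step 2: parameters of Experiment I.} Use $x,m^*,\bar m$ from Lemma~\ref{l:window} and set $m=\lfloor\bar m\rfloor-1$. For large $n$ we have $1\le m\le C\ell$ and $m+1\le T$. Moreover
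\begin{equation}\label{eq:etam}
c\,r(K)\le\eta_m(x)\le x^\alpha\le e^{-\gamma m}.
\end{equation}
For $p\in[1,2]$ let $q_p=\bar\pi^pp_0^{1-p}e^{-(p-1)D_p}$. It increases from $q_1=\bar\pi$ to $q_2<1$, and direct calculation gives
\[
\KL(q_p,\bar\pi)=(1-1/p)\{\KL(q_p,p_0)-D_p\}.
\]
Put $\lambda_p=\{xe^{m\KL(q_p,p_0)}\}^{1/2}$. The R\'enyi divergence is nondecreasing in $p$, so \eqref{eq:alpha} gives $\alpha D_1\le\gamma$. Since $D_1=\KL(\bar\pi,p_0)$ and $m<m^*$, it follows that $\lambda_1<1$. Take $p=2$ if $\lambda_2\le1$. Otherwise take $p\in(1,2)$ with $\lambda_p=1$. In either case $\lambda_p\le1$ and $\lambda_p^{2/p-1}=1$, so that
\[
\lambda_pe^{-m\KL(q_p,\bar\pi)}=\lambda_p^{2/p-1}(xe^{mD_p})^{1-1/p}\ge\eta_m(x).
\]
Set $q=q_p$ and $\lambda=c_1\eta_m(x)e^{m\KL(q,\bar\pi)}$. Then $\lambda\le c_1\lambda_p\le1$, and Chernoff's bound gives
\begin{equation}\label{eq:info}
\lambda^2P_{p_0}(E)\le c_1^2\lambda_p^2e^{-m\KL(q,p_0)}=c_1^2K/N.
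\end{equation}

If $m$ numbers have a nonnegative sum, some cyclic shift of them has all its terminal sums nonnegative: end the sequence where the partial sums are largest. Applying this classical cycle argument to the numbers $1(A_t=1)-q$ gives $P_{\bar\pi}(E)\ge m^{-1}\Pr\{\mathrm{Bin}(m,\bar\pi)\ge qm\}$. With $q'=\lceil qm\rceil/m$, the last probability is at least $(m+1)^{-1}e^{-m\KL(q',\bar\pi)}$, because $mq'$ is a mode of $\mathrm{Bin}(m,q')$. By convexity,
\[
\KL(q',\bar\pi)-\KL(q,\bar\pi)\le\frac{\log(1/\bar\pi)}{m(1-q_2)}.
\]
Together with Chernoff's bound, this shows that $cm^{-2}\le P_{\bar\pi}(E)e^{m\KL(q,\bar\pi)}\le1$. By \eqref{eq:etam},
\[
c\,\ell^{-3}r(K)\le\varepsilon\le x^\alpha .
\]
In both experiments, therefore, $\varepsilon\le n^{-c_0\alpha}$ and $m\le C\log n$.

\emph{Step 3: the optimal policy.} In this step we regard \eqref{eq:Vlow} as a function on the unit ball of $\R^{d+1}$. The event $E$ is increasing, so $0\le g\le1$. The function $g$ is a positive combination of products of $m$ logistic factors, so $|g'|\le Cm$ and $|g''|\le Cm^2$. The gradient and Hessian of $f_S$ have bounded norms, and $f_S=0$ when $\nu=0$. The second term of \eqref{eq:Vlow} is thus at most $C\varepsilon\|\nu\|$ in absolute value, and its gradient and Hessian have norm $o(1)$ uniformly.

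On $\Sph$, the first term falls short of its value at $b$ by at least $c(1-y)=c\|\theta-b\|^2/2$. Any maximizer therefore satisfies $\|\theta^*-b\|\le C\varepsilon$. Its Lagrange condition is $\nabla_\theta V(\theta^*)=\vartheta\theta^*$, with $\vartheta=\omega z\sg'(z)+o(1)$.

The first term is concave on $\{y\ge0\}$, and $\theta^{*\top}(\theta-\theta^*)=-\|\theta-\theta^*\|^2/2$ on $\Sph$. Hence
\[
V(\theta)\le V(\theta^*)-\{\vartheta/2-o(1)\}\|\theta-\theta^*\|^2\qquad(\theta\in\Sph,\ y\ge0).
\]
For $y<0$ the loss in value is at least $\omega(\bar\pi-1/2)-o(1)$. This proves quadratic growth and uniqueness. Also $\theta_0^*\to b_0>0$.

Since $h_S$ and $\tanh$ are odd, $V$ is even in $y'$. It is also even in each $\nu_i$ with $i\notin S$. By uniqueness these coordinates vanish at $\theta^*$. So $\xi^*$ is supported on $\{1\}\cup S$. By the same symmetry, $\Ib$ has no nonzero entries between this set and its complement. For a target $j\in\{1\}\cup S$, the vector $v^*$ is thus $s$-sparse. Assumption~\ref{a:id} holds, and the argument includes the null law.

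The $\nu$-part of the Lagrange condition reads
\[
\vartheta\nu^*=\varepsilon g(y^*)\nabla_\nu f_S(\theta^*)=\varepsilon\big\{\E(\zeta h_S)/(2\tau)+o(1)\big\},
\]
where the remainder is small in Euclidean norm. Furthermore
\[
\|\E(\zeta h_S)\|=\sqrt{s_0}\,\sin(s_0^{-1/2})\cos^{s_0-1}(s_0^{-1/2})\in[\tfrac12\sin1,\,1].
\]
Therefore
\begin{equation}\label{eq:sep}
\|\nu^*\|\asymp\varepsilon,\qquad b_1-\theta_1^*=b_1\{1-(1-\|\nu^*\|^2)^{1/2}\}\asymp\varepsilon^2 .
\end{equation}
Under the null law, $\theta^*=b$.

\emph{Step 4: the other assumptions.} The features do not depend on the treatments, and sums of independent signs are sub-Gaussian. So Assumption~\ref{a:tail} holds.

In Experiment II, effects vanish at lags above one. In Experiment I, the only delayed effect is on the bonus of the same block. When $l\in[1,m]$ treatments of the block remain, the conditional mean of the bonus under any $\pi^\theta$ is at most $\lambda e^{-l\KL(q,\bar\pi)}$ in absolute value. This follows from Chernoff's bound, since $\sg(zy)\le\bar\pi\le q$. This quantity is at most $e^{-\gamma l}$ at $l=0$, and also at $l=m$ by \eqref{eq:etam}. Both sides are log-linear in $l$, so the inequality holds in between. This gives Assumption~\ref{a:fade}.

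Given the features, the treatments are independent under $\PP$. At an ordinary stage the $p$th moment of the probability ratio is at most $e^{(p-1)D_p}$, because $p_0\le\sg(zy^*)\le\bar\pi$. At an opening stage it is at most the second moment, which is
\[
1+\tanh^2\{\nu^{*\top}\zeta/(2\tau)\}\le\exp\{(\nu^{*\top}\zeta/\tau)^2\}.
\]
By Jensen's inequality, a product of at most $(\log n)^2$ such factors has mean at most $\E\exp\{(\log n)^2(\nu^{*\top}\zeta/\tau)^2\}$. This is at most $2$ for large $n$, because $\|\nu^*\|\log n\to0$. So Assumption~\ref{a:ov} holds.

\emph{Step 5: testing.} Mix the alternatives uniformly over the allowed sets $S$. Conditioning on the coordinates in $S\cap S'$ gives
\[
0\le\E(h_Sh_{S'})\le\E\sin^2\Big(s_0^{-1/2}\sum_{i\in S\cap S'}\zeta_i\Big)\le|S\cap S'|/s_0 .
\]
In Experiment I there are at most $N$ independent blocks, each with likelihood ratio $1+\lambda UA^{\rm o}h_S1_E$. In Experiment II the data are a fixed randomization of $n$ pairs $(\zeta,U_0)$, each with likelihood ratio $1+\lambda U_0h_S$. Using \eqref{eq:info} in the first case, the $\chi^2$ divergence of the mixture from the null satisfies, in both cases,
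\[
1+\chi^2\le\E\exp(c_1^2K|S\cap S'|/s_0),
\]
where $S$ and $S'$ are independent draws. For $K=1$ this is $e^{c_1^2}$, which is at most $2$ for small $c_1$.

For $K=k$, the moment generating function of a hypergeometric variable is at most that of the corresponding binomial \citep[Theorem 4]{hoeffding}. Hence
\[
1+\chi^2\le\exp\{(s^2/d)e^{c_1^2k/s_0}\}.
\]
Since $s\le n$ and $d/s^2\ge n^{c_0}$, we have $k/s_0\le4\log(dn)\le4(1+3/c_0)\log(d/s^2)$. For small $c_1$ the bound tends to one.

In all cases $\chi^2\le1$, so the total variation distance is at most $1/2$. Every estimator therefore errs by at least half the separation of the targets with probability at least $1/4$, under the null or under some alternative.

For $K=1$ take the target $\theta_2^*$. By \eqref{eq:sep} the separation is of order $\varepsilon$. It is at least $c\,\ell^{-3}r(1)$ in Experiment I and $c/\sqrt n$ in Experiment II. For $K=k$ take the target $\theta_1^*$. The separation is of order $\varepsilon^2$. It is at least $c\,\ell^{-6}r(k)^2$ in Experiment I and $ck/n$ in Experiment II. Relabeling the features makes either target the $j$th coordinate. The largest of the four bounds is at least a quarter of their sum.
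\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:threshold}]
Case (ii) follows from the term $k/n$ in Theorem~\ref{t:lower}. In case (i) we show that $\sqrt n\,r(1)/\ell^3\to\infty$.

If $r(1)=N^{-\alpha}$, the bound on $T$ gives $\sqrt n\,r(1)\ge(\log n)^4$. Otherwise Lemma~\ref{l:window} gives $T\le C\log n$ and
\[
\sqrt N\,r(1)=\min_{1\le p\le2}N^{1/p-1/2}e^{T(1-1/p)D_p}\ge\min(N,e^{TD_1})^{1/2}.
\]
The inequality holds because $1/p-1/2$ and $1-1/p$ are nonnegative and sum to $1/2$. Thus $\sqrt n\,r(1)/\ell^3\ge T^{-3}\min(n,e^{TD_1}/T)^{1/2}$. This diverges, since $D_1>0$, $T\to\infty$ and $T\le C\log n$.
\end{proof}

\end{document}
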